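\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_{2}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ln}[1]{\Vert #1\Vert_{L_{2}}}

\title{A Short Proof of Wasserstein Convergence for Score-Based Generative Models, Without the Reverse SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based generative models produce samples by undoing a noising process one step at a time. Gao, Nguyen and Zhu bounded their 2-Wasserstein error for a general class of forward processes and smooth, strongly log-concave data. We give a short proof of that bound, with the same constants and slightly weaker hypotheses, which uses neither the reverse-time SDE nor It\^{o}'s formula. Each step of the sampler is compared with the exact backward transition given by Bayes' rule, and the two are coupled by running a Hamiltonian ODE for time $\pi/2$. The same comparison also yields a bound of first order in the stepsize, with no assumption on the regularity of the score in time.
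\end{abstract}

\section{Introduction}

A diffusion model learns to generate data by adding noise to samples and then removing it gradually \citep{Sohl2015,Ho2020}. In the formulation of \citet{Song2021}, the noise is added by a stochastic differential equation (SDE) in $\R^{d}$,
\begin{equation}\label{eq:forward}
d\bx_{t}=-f(t)\bx_{t}\,dt+g(t)\,d\mathbf{B}_{t},\qquad \bx_{0}\sim p_{0},\quad 0\le t\le T,
\end{equation}
where $p_{0}$ is the data distribution and $f,g\ge0$ are continuous. The choice $f\equiv0$ gives the variance exploding models, and $f=g^{2}/2$ gives the variance preserving ones. If $p_{t}$ is the density of $\bx_{t}$, the time-reversal theorem \citep{Anderson1982} says that $\bx_{T-t}$ solves a second SDE, whose drift involves the \emph{score} $\nabla\log p_{t}$. The sampler is an Euler-type scheme for this reverse SDE. It starts from a Gaussian and uses an estimate of the score.

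\citet[Theorem~2]{GNZ} bounded the 2-Wasserstein distance between the output of this sampler and $p_{0}$, for general $f$ and $g$, when $p_{0}$ is smooth and strongly log-concave. Their proof drives three continuous-time processes by one Brownian motion: the reversed forward process, the reverse SDE restarted from the Gaussian prior, and an interpolation of the sampler. It requires a contraction estimate between the first two, moment and increment estimates for the second, and a separate contraction estimate between the last two.

We show that all three processes can be dispensed with. Over one step, the exact backward transition is a posterior density $\nu$, and Bayes' rule gives $\nabla\log\nu$ explicitly. The transition of the sampler is a Gaussian $\N(b,GI_{d})$. These are precisely the data that enter the classical inequality
\begin{equation}\label{eq:WI}
\W\big(\nu,\N(b,GI_{d})\big)\le\Ln{X+G\nabla\log\nu(X)-b},\qquad X\sim\nu .
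\end{equation}
After the substitution, one application of the mean value theorem bounds the error of the step.

\medskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We prove the theorem of \citet{GNZ} with its original constants (Theorem~\ref{thm:main}). The proof is a single recursion for the distance between the $k$-th iterate and the corresponding forward marginal (Proposition~\ref{prop:step}). It involves no stochastic calculus.
\item The recursion rests on two known facts: inequality \eqref{eq:WI} and a curvature bound for $\log p_{t}$. We prove each in a few lines. Apart from basic properties of $\W$, we import only Liouville's theorem on phase volume and Pr\'{e}kopa's theorem on log-concave marginals.
\item As a by-product, we remove the assumption that the score is Lipschitz in time and obtain a discretization error of first order (Proposition~\ref{prop:first}). This is not needed for Theorem~\ref{thm:main}.
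\end{itemize}

\subsection{Related Work}

Coupling with a continuous-time backward process is the usual route to Wasserstein bounds; see \citet{Strasman2025}, \citet{YuYu2025} and \citet{GSO2025}. The simplest version we know is that of \citet{BeylerBach2025}. For the heat flow and boundedly supported data, they compare the sampler directly with the reversed process and propagate errors through the Lipschitz constant of the Euler map. We propagate errors in the same way. The difference is in the local error, which they obtain from the reverse SDE and an It\^{o} expansion of the score. First-order rates are known for other settings: see the same paper, \citet{AVD2025} for the Ornstein--Uhlenbeck forward process, and \citet{Koike2026} for the ancestral sampler. The last of these works with the F\"{o}llmer process, and also converts Kullback--Leibler (KL) bounds into Wasserstein bounds through a transport inequality for the output law.

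The observation that a short backward transition is nearly Gaussian already underlies \citet{Sohl2015}. It was turned into discrete-time proofs in total variation and KL divergence by \citet{Li2023} and \citet{ReevesPfister2025}. \citet{Wainwright2025} also argues through backward kernels, in $\W$ among other metrics, for an algorithm that samples each kernel with a log-concave subroutine. We are not aware of an earlier analysis of the Euler scheme that applies \eqref{eq:WI} to the backward kernel.

Neither of our two lemmas is a new statement. The curvature bound and its proof go back to \citet[Theorem~4.3]{BL1976}. Inequality \eqref{eq:WI} is usually derived by combining the inequalities of \citet{Talagrand1996} and \citet{Gross1975}; see \citet{OV2000}. Our direct proof uses the invariance behind Hamiltonian Monte Carlo \citep{Duane1987}, together with a quarter turn in the spirit of the Maurey--Pisier argument \citep{Pisier1986}.

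\medskip
\noindent\textbf{Notations.}
We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Law(X)$ for the law of $X$, and $\Ln{X}=(\E\Vert X\Vert^{2})^{1/2}$. The distance $\W(\nu_{1},\nu_{2})$ is the minimum of $\Ln{X_{1}-X_{2}}$ over couplings of $\nu_{1}$ and $\nu_{2}$. Since a mixture of couplings is a coupling of the mixtures, $\W^{2}(\E\nu_{1},\E\nu_{2})\le\E\,\W^{2}(\nu_{1},\nu_{2})$ for random measures $\nu_{1},\nu_{2}$ \citep[Theorem~4.8]{Villani2009}. A function is $L$-smooth if its gradient is $L$-Lipschitz. We abbreviate $S_{t}:=\nabla\log p_{t}$.

\section{Preliminaries on SDE-Based Diffusion Models}

\noindent\textbf{Forward process.}
The only property of \eqref{eq:forward} that we use is that $p_{t}$ is the law of
\begin{equation}\label{eq:marginal}
a_{1}(t)\bx_{0}+\sqrt{a_{2}(t)}\,Z,\qquad
a_{1}(t):=e^{-\int_{0}^{t}f},\quad
a_{2}(t):=\int_{0}^{t}e^{-2\int_{u}^{t}f}g(u)^{2}\,du,
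\end{equation}
where $Z\sim\N(0,I_{d})$ is independent of $\bx_{0}$. Consequently, if $s\le t$ and $X\sim p_{s}$ is independent of $Z$, then
\begin{equation}\label{eq:transition}
\alpha X+\sigma Z\sim p_{t},\qquad\text{where}\quad
\alpha:=e^{-\int_{s}^{t}f},\quad
\sigma^{2}:=\int_{s}^{t}e^{-2\int_{u}^{t}f}g(u)^{2}\,du .
\end{equation}
The prior is $\hat p_{T}:=\N(0,a_{2}(T)I_{d})$. By \eqref{eq:marginal},
\begin{equation}\label{eq:prior}
\W(\hat p_{T},p_{T})\le a_{1}(T)\Ln{\bx_{0}} .
\end{equation}

\noindent\textbf{Discretization and algorithm.}
Let $T=K\eta$ with stepsize $\eta>0$, and put $t_{k}:=T-k\eta$. Step $k$ goes from time $t_{k-1}$ back to time $t_{k}$. Set
\[
F_{k}:=\int_{t_{k}}^{t_{k-1}}f,\qquad G_{k}:=\int_{t_{k}}^{t_{k-1}}g^{2}.
\]
Given an estimate $s_{\theta}(\cdot,t)$ of $S_{t}$, the sampler draws $\by_{0}\sim\hat p_{T}$ and computes
\begin{equation}\label{eq:sampler}
\by_{k}=(1+F_{k})\by_{k-1}+G_{k}\,s_{\theta}(\by_{k-1},t_{k-1})+\sqrt{G_{k}}\,\xi_{k},\qquad k=1,\dots,K,
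\end{equation}
with fresh standard Gaussian vectors $\xi_{k}$.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:p0}
The density $p_{0}$ is positive and differentiable, and $-\log p_{0}$ is $m_{0}$-strongly convex and $L_{0}$-smooth, where $0<m_{0}\le L_{0}$.
\end{assumption}

\begin{assumption}\label{as:time}
For all $1\le k\le K$ and $x\in\R^{d}$, $\Vert S_{t_{k}}(x)-S_{t_{k-1}}(x)\Vert\le M_{1}\eta(1+\Vert x\Vert)$.
\end{assumption}

\begin{assumption}\label{as:score}
For all $1\le k\le K$, $\Ln{S_{t_{k-1}}(\by_{k-1})-s_{\theta}(\by_{k-1},t_{k-1})}\le M$.
\end{assumption}

The condition on the stepsize involves the functions
\[
a:=\frac{1}{a_{1}^{2}/m_{0}+a_{2}},\qquad
\ell:=\frac{1}{a_{1}^{2}/L_{0}+a_{2}},\qquad
L:=\min\Big(\frac{1}{a_{2}},\frac{L_{0}}{a_{1}^{2}}\Big),\qquad
c:=g^{2}a,
\]
with $1/0=\infty$. They satisfy $a\le\ell\le L$.

\begin{assumption}\label{as:step}
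On $[0,T]$, $\eta\,g^{4}L^{2}\le c-f$.
\end{assumption}

Assumptions~\ref{as:p0} and \ref{as:score} are those of \citet{GNZ}, and the other two are implied by theirs. They impose Assumption~\ref{as:time} at the times between grid points as well. In place of Assumption~\ref{as:step}, they require both $\eta(f^{2}+g^{4}L^{2}+M_{1}g^{2})\le c-f$ and $\eta(c-f)\le1$.

\subsection{Main Result}

For $1\le k\le K$, let
\[
C_{k}:=\int_{t_{k}}^{t_{k-1}}c,\qquad
H_{k}:=\int_{t_{k}}^{t_{k-1}}g^{2}L,\qquad
\Lambda_{k}:=F_{k}+H_{k},\qquad
\rho_{k}:=1+F_{k}-C_{k}+C_{k}^{2}.
\]
In this notation, the constants of \citet[Section~3.2]{GNZ} are
\begin{align*}
c_{1}(T)&:=\sup_{0\le t\le T}e^{-\int_{t}^{T}(c-f)}\,a_{1}(T)\Ln{\bx_{0}},\\
c_{2}(T)&:=\sup_{0\le t\le T}\big(a_{1}(t)^{2}\Ln{\bx_{0}}^{2}+d\,a_{2}(t)\big)^{1/2}=\sup_{0\le t\le T}\Ln{\bx_{t}},\\
\gamma_{k,\eta}&:=1+F_{k}-C_{k}+\eta\int_{t_{k}}^{t_{k-1}}(f^{2}+g^{4}L^{2})+M_{1}\eta G_{k},\\
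h_{k,\eta}&:=c_{1}(T)\Lambda_{k}+c_{2}(T)F_{k}+\sqrt{dG_{k}} .
\end{align*}
We have substituted their $m=2(c-f)$ and $\mu=c-f-\eta(f^{2}+g^{4}L^{2})$. The second expression for $c_{2}(T)$ is read off from \eqref{eq:marginal}.

\begin{theorem}[Gao, Nguyen and Zhu]\label{thm:main}
Under Assumptions~\ref{as:p0}--\ref{as:step},
\begin{equation}\label{eq:main}
\W(\Law(\by_{K}),p_{0})\le e^{-\int_{0}^{T}c}\,\Ln{\bx_{0}}+\mathcal{E}_{1}+\mathcal{E}_{2},
\end{equation}
where
\begin{align*}
\mathcal{E}_{1}&:=\sum_{k=1}^{K}\prod_{j=k+1}^{K}\gamma_{j,\eta}\cdot\bigg(M_{1}\eta\big(1+\Ln{\bx_{0}}+c_{2}(T)\big)G_{k}
+\sqrt{\eta}\,h_{k,\eta}\Big(\int_{t_{k}}^{t_{k-1}}(f+g^{2}L)^{2}\Big)^{1/2}\bigg),\\
\mathcal{E}_{2}&:=\sum_{k=1}^{K}\prod_{j=k+1}^{K}\gamma_{j,\eta}\cdot MG_{k}.
\end{align*}
\end{theorem}

The three terms account for the prior, the discretization and the estimated score. The proof gives slightly more: $\gamma_{j,\eta}$ may be lowered to $\rho_{j}$, and the summand $\Ln{\bx_{0}}$ in $\mathcal{E}_{1}$ may be deleted.

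\subsection{Discussions}

The best iteration complexity that \citet{GNZ} deduce from \eqref{eq:main} is $\widetilde{\mathcal{O}}(d/\epsilon^{2})$. Their lower bound for Gaussian data is $\Omega(\sqrt{d}/\epsilon)$, and they ask whether the upper bound is tight. Replacing a triangle inequality in our proof by an orthogonal decomposition gives the following estimate, which does not use Assumption~\ref{as:time}. A splitting into bias and variance is also behind the first-order rates cited in the introduction.

\begin{proposition}\label{prop:first}
Let $P_{k}:=\prod_{j=k+1}^{K}\rho_{j}$. Under Assumptions~\ref{as:p0}, \ref{as:score} and \ref{as:step},
\begin{align*}
\W(\Law(\by_{K}),p_{0})\le e^{-\int_{0}^{T}c}\,\Ln{\bx_{0}}
&+\sum_{k=1}^{K}P_{k}\big(MG_{k}+c_{1}(T)\Lambda_{k}^{2}+3c_{2}(T)F_{k}\Lambda_{k}\big)\\
&+3\Big(d\sum_{k=1}^{K}P_{k}^{2}\Lambda_{k}^{2}G_{k}\Big)^{1/2}.
\end{align*}
\end{proposition}

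For example, let $f$ and $g$ be positive constants with $m_{0}\ge2f/g^{2}$, as in \citet[Appendix~B.3]{GNZ}. We track only $d$ and $\epsilon$, and take $\Ln{\bx_{0}}=\mathcal{O}(\sqrt d)$. Here $c\ge2f$ and $L$ is bounded. Hence $F_{k},G_{k},\Lambda_{k}=\mathcal{O}(\eta)$, and $\rho_{k}\le1-f\eta/2$ for small $\eta$. The bound becomes $\mathcal{O}(\sqrt d\,e^{-2fT}+M+\sqrt d\,\eta)$. If $M=\mathcal{O}(\epsilon)$, then $K=\mathcal{O}(\sqrt d\,\epsilon^{-1}\log(d/\epsilon))$ steps give accuracy $\mathcal{O}(\epsilon)$, which matches their lower bound up to the logarithm.

\section{Analysis: Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{as:step} gives $f\le c\le g^{2}\ell\le g^{2}L$. Together with the Cauchy--Schwarz inequality, it also gives
\begin{equation}\label{eq:step}
C_{k}^{2}\le H_{k}^{2}\le\eta\int_{t_{k}}^{t_{k-1}}g^{4}L^{2}\le C_{k}-F_{k}\le H_{k}-F_{k}.
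\end{equation}
Therefore $\Lambda_{k}\le2H_{k}-H_{k}^{2}\le1$, $0\le\rho_{k}\le1$, and $\rho_{k}\le\gamma_{k,\eta}$.

We follow the single quantity $D_{k}:=\W(\Law(\by_{k}),p_{t_{k}})$, whose last value $D_{K}$ is the left-hand side of \eqref{eq:main}.

\begin{proposition}\label{prop:step}
Under Assumptions~\ref{as:p0}--\ref{as:step}, for $1\le k\le K$,
\begin{equation}\label{eq:recursion}
D_{k}\le\rho_{k}D_{k-1}+\big(M+M_{1}\eta(1+c_{2}(T))\big)G_{k}+\Lambda_{k}\big(c_{2}(T)F_{k}+\sqrt{dG_{k}}\big).
\end{equation}
\end{proposition}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $w_{k}:=e^{-\int_{t_{k}}^{T}(c-f)}a_{1}(T)\Ln{\bx_{0}}\le c_{1}(T)$. Then $D_{0}\le w_{0}$ by \eqref{eq:prior}, and $w_{K}$ is the first term on the right of \eqref{eq:main}. Since $\rho_{k}\le e^{F_{k}-C_{k}}+\Lambda_{k}^{2}$,
\begin{equation}\label{eq:w}
\rho_{k}w_{k-1}\le w_{k}+c_{1}(T)\Lambda_{k}^{2}.
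\end{equation}
Adding this to \eqref{eq:recursion} yields
\[
D_{k}-w_{k}\le\rho_{k}(D_{k-1}-w_{k-1})+\big(M+M_{1}\eta(1+c_{2}(T))\big)G_{k}+\Lambda_{k}h_{k,\eta}.
\]
Iterate from $D_{0}-w_{0}\le0$. In the resulting sum, use $\rho_{j}\le\gamma_{j,\eta}$ and $\Lambda_{k}^{2}\le\eta\int_{t_{k}}^{t_{k-1}}(f+g^{2}L)^{2}$ to obtain \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:step}}\label{sec:step}

We need two lemmas, both proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:curv}
Under Assumption~\ref{as:p0}, $-\log p_{t}$ is $a(t)$-strongly convex and $\ell(t)$-smooth.
\end{lemma}

\begin{lemma}\label{lem:WI}
Let $\nu$ be a positive probability density on $\R^{d}$ with finite second moment such that $\nabla\log\nu$ is Lipschitz. Then \eqref{eq:WI} holds for all $b\in\R^{d}$ and $G>0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $s=t_{k}$ and $t=t_{k-1}$, and drop the index $k$ from $F,G,C,H,\Lambda,\rho$. By induction we may assume $D_{k-1}<\infty$. If $G=0$, then $f=g=0$ on $[s,t]$, so $D_{k}=D_{k-1}$ and $\rho=1$. Assume $G>0$; then $p_{t}$ is infinitely differentiable. Define the Euler maps
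\[
\Psi(x):=(1+F)x+GS_{t}(x),\qquad \widehat\Psi(x):=(1+F)x+Gs_{\theta}(x,t).
\]

\textbf{The Euler map.}
Both $\kappa=a$ and $\kappa=\ell$ satisfy $(\log\kappa)'=2f-g^{2}\kappa$. Since $0\le f\le g^{2}\ell$, it follows that $a(t)\ge e^{-C}a(u)$ and $\ell(t)\le e^{F}\ell(u)$ for $u\in[s,t]$. Integrating against $g(u)^{2}du$ gives
\begin{equation}\label{eq:endpoint}
Ga(t)\ge Ce^{-C}\ge C-C^{2},\qquad G\ell(t)\le He^{F}\le\Lambda,
\end{equation}
where the last step holds because $\Lambda e^{-F}\ge\Lambda-\Lambda F\ge H$. By Lemma~\ref{lem:curv}, the symmetric matrix $\nabla\Psi$ has its spectrum in $[1-H,\rho]\subset[0,1]$. In particular, $\Psi$ is $\rho$-Lipschitz.

\textbf{Bayes' rule.}
Take $X\sim p_{s}$ and $X':=\alpha X+\sigma Z\sim p_{t}$ as in \eqref{eq:transition}. Let $Y\sim\Law(\by_{k-1})$ be optimally coupled with $X'$, and conditionally independent of $X$ given $X'$. The Lipschitz bound and Assumption~\ref{as:score} give
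\begin{equation}\label{eq:propagate}
\Ln{\Psi(X')-\widehat\Psi(Y)}\le\rho D_{k-1}+MG.
\end{equation}
Given $(X',Y)$, the density of $X$ is
\[
\nu(x)\propto p_{s}(x)\exp\Big(-\frac{\Vert X'-\alpha x\Vert^{2}}{2\sigma^{2}}\Big),
\qquad\text{so that}\qquad
\nabla\log\nu(X)=S_{s}(X)+\frac{\alpha}{\sigma}Z .
\]
Averaged over $(X',Y)$, the measures $\nu$ and $\N(\widehat\Psi(Y),GI_{d})$ become $p_{s}$ and $\Law(\by_{k})$. Applying Lemma~\ref{lem:WI} conditionally and averaging the squares, we get
\begin{equation}\label{eq:key}
D_{k}\le\Ln{V-\widehat\Psi(Y)},\qquad V:=X+GS_{s}(X)+\frac{G\alpha}{\sigma}Z .
\end{equation}

\textbf{The local error.}
It remains to compare $V$ with $\Psi(X')$. Let $J$ be the average of $\nabla\Psi$ over the segment from $X$ to $X'$. Then $\Psi(X)-\Psi(X')=J((1-\alpha)X-\sigma Z)$, and hence
\[
V-\Psi(X')=G\big(S_{s}(X)-S_{t}(X)\big)+\big((1-\alpha)J-FI_{d}\big)X+\Big(\frac{G\alpha}{\sigma}I_{d}-\sigma J\Big)Z .
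\]
From $\alpha=e^{-F}$ and $\alpha\sqrt G\le\sigma\le\sqrt G$, we have
\[
1-\alpha\in F\cdot[1-F,1],\qquad \sigma,\ \frac{G\alpha}{\sigma}\in\sqrt G\cdot[1-F,1].
\]
The matrix $J$ is symmetric with spectrum in $[1-H,1]$, and $(1-F)(1-H)\ge1-\Lambda$. So the matrices multiplying $X$ and $Z$ have operator norms at most $\Lambda F$ and $\Lambda\sqrt G$. With Assumption~\ref{as:time} and $\Ln{X}\le c_{2}(T)$, this gives
\begin{equation}\label{eq:local}
\Ln{V-\Psi(X')}\le M_{1}\eta(1+c_{2}(T))G+\Lambda\big(c_{2}(T)F+\sqrt{dG}\big).
\end{equation}
Inserting \eqref{eq:propagate} and \eqref{eq:local} into \eqref{eq:key} proves \eqref{eq:recursion}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}

\begin{proof}
We keep the notation of Section~\ref{sec:step}, where Assumption~\ref{as:time} was used only in \eqref{eq:local}. Steps with $G=0$ are again trivial. By \eqref{eq:step}, $F\le H-H^{2}\le1/4$.

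Write $V=\phi(X)$, where $\phi(x):=x+G\nabla\log\nu(x)$ depends on $X'$. Since $\int\nabla\nu=0$,
\[
\bar V:=\E[V\mid X',Y]=\E[X\mid X']=\big(X'+\sigma^{2}S_{t}(X')\big)/\alpha .
\]
The last equality is Tweedie's formula, obtained by differentiating the density of $\alpha X+\sigma Z$ under the integral sign. By \eqref{eq:key} and orthogonality,
\begin{equation}\label{eq:pyth}
D_{k}^{2}\le\Ln{\bar V-\widehat\Psi(Y)}^{2}+\Ln{V-\bar V}^{2}.
\end{equation}

\textbf{The bias.}
The vector $S_{t}(X')$ has mean zero, so \eqref{eq:endpoint} gives $G\Ln{S_{t}(X')}\le G\Ln{S_{t}(X')-S_{t}(0)}\le\Lambda c_{2}(T)$. Moreover,
\[
\bar V-\Psi(X')=(e^{F}-1-F)X'+\Big(\frac{\sigma^{2}}{\alpha G}-1\Big)GS_{t}(X'),
\qquad e^{-F}\le\frac{\sigma^{2}}{\alpha G}\le e^{F}.
\]
Thus $\Ln{\bar V-\Psi(X')}\le(F^{2}+2F\Lambda)c_{2}(T)\le3c_{2}(T)F\Lambda$.

\textbf{The variance.}
Up to a term not depending on $x$, $\phi(x)$ equals $(1-G\alpha^{2}/\sigma^{2})x+GS_{s}(x)$, and $0\le1-G\alpha^{2}/\sigma^{2}\le2F$. Integrating $\ell(s)\le\ell(u)e^{\int_{s}^{u}g^{2}\ell}$ against $g(u)^{2}du$ gives $G\ell(s)\le e^{H}-1\le2H$. Hence $\phi$ is $2\Lambda$-Lipschitz. As $\bar V$ is the best approximation of $V$ by a function of $(X',Y)$,
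\[
\Ln{V-\bar V}\le\Ln{\phi(X)-\phi(X'/\alpha)}\le2\Lambda\sigma\sqrt d/\alpha\le3\Lambda\sqrt{dG}.
\]

\textbf{Iteration.}
Put $\beta_{k}:=MG_{k}+3c_{2}(T)F_{k}\Lambda_{k}$. The two bounds above, with \eqref{eq:propagate} and \eqref{eq:pyth}, give
\[
D_{k}^{2}\le(\rho_{k}D_{k-1}+\beta_{k})^{2}+9d\Lambda_{k}^{2}G_{k}.
\]
Starting from $A_{0}=w_{0}$ and $B_{0}=0$, define $A_{k}=\rho_{k}A_{k-1}+\beta_{k}$ and $B_{k}=(\rho_{k}^{2}B_{k-1}^{2}+9d\Lambda_{k}^{2}G_{k})^{1/2}$. Induction and the triangle inequality in $\R^{2}$ show that $D_{k}\le A_{k}+B_{k}$. Finally, $B_{K}$ is the last term of the claimed bound, and \eqref{eq:w} gives $A_{K}\le w_{K}+\sum_{k}P_{k}(\beta_{k}+c_{1}(T)\Lambda_{k}^{2})$.
\end{proof}

\section{Conclusion and Future Work}

The reverse SDE motivates the sampler \eqref{eq:sampler}, but the Wasserstein guarantee of \citet{GNZ} does not depend on it. Bayes' rule and inequality \eqref{eq:WI} reduce each step to an estimate on the Jacobian of the Euler map.

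Inequality \eqref{eq:key} requires a Lipschitz score but no log-concavity. It may therefore be useful for weakly log-concave data, where the Euler map contracts only at large noise levels. We also do not know whether this method can remove Assumption~\ref{as:time} while keeping exactly the constants of \eqref{eq:main} with $M_{1}=0$; the bound in Proposition~\ref{prop:first} has a different form.

\appendix

\section{Additional Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:curv}}

The theorem of \citet{Prekopa1973} states that if $\varphi$ is log-concave on $\R^{d}\times\R^{d}$, then $x\mapsto\int\varphi(x,z)\,dz$ is log-concave.

\begin{proof}
If $a_{2}(t)=0$, then $p_{t}$ is a dilation of $p_{0}$ and the claim is immediate. Otherwise $p_{t}$ is infinitely differentiable. For $\kappa>0$, write $p_{0}(x)=e^{-\kappa\Vert x\Vert^{2}/2}\psi(x)$. Completing the square in the convolution \eqref{eq:marginal} gives
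\[
p_{t}(x)\exp\Big(\frac{\Vert x\Vert^{2}}{2(a_{1}(t)^{2}/\kappa+a_{2}(t))}\Big)
=b_{0}\int_{\R^{d}}\psi(b_{1}x+z)\,e^{-b_{2}\Vert z\Vert^{2}}dz,
\]
with $b_{0},b_{1},b_{2}>0$ independent of $x$. For $\kappa=m_{0}$, the function $\psi$ is log-concave, and so is the right-hand side by Pr\'{e}kopa's theorem. For $\kappa=L_{0}$, it is log-convex, and so is the right-hand side by H\"{o}lder's inequality. Hence $a(t)I_{d}\preceq-\nabla^{2}\log p_{t}\preceq\ell(t)I_{d}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:WI}}

Liouville's theorem states that, for Lipschitz $\nabla U$, the flow of $q''=-\nabla U(q)$ preserves Lebesgue measure in the variables $(q,q')$. See \citet[Section~16]{Arnold1989} for smooth $U$. The general case follows by mollifying $U$, since the gradients, and hence the flows at each fixed time, converge uniformly.

\begin{proof}
Let $X\sim\nu$ and $\zeta\sim\N(0,GI_{d})$ be independent, and solve
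\[
q''=G\nabla\log\nu(q),\qquad q(0)=X,\quad q'(0)=\zeta .
\]
The flow preserves volume and the energy $\Vert q'\Vert^{2}/(2G)-\log\nu(q)$. It therefore preserves the joint density of $(X,\zeta)$, and $q(\tau)\sim\nu$ for every $\tau$. The derivative of $(q-b)\sin\tau+q'\cos\tau$ is $(q+q''-b)\cos\tau$, so
\[
q(\pi/2)-(b+\zeta)=\int_{0}^{\pi/2}\big(q(\tau)+G\nabla\log\nu(q(\tau))-b\big)\cos\tau\,d\tau .
\]
On the left, $q(\pi/2)\sim\nu$ and $b+\zeta\sim\N(b,GI_{d})$. On the right, the bracket has $L_{2}$-norm $\Ln{X+G\nabla\log\nu(X)-b}$ for every $\tau$, and $\int_{0}^{\pi/2}\cos\tau\,d\tau=1$. Minkowski's inequality gives \eqref{eq:WI}.
\end{proof}

\end{document}
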